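# Agreeing on sums and medians of asynchronous data streams over sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Two aggregators that receive the same timestamped data in different orders may report different approximate answers. We ask how much memory a deterministic sketch needs if every data set is to have at most $k$ answers over all its arrival orders. For the sliding window sum and median with a fixed error $\epsilon\le 1/10$, we determine this amount for every constant $k$, up to polylogarithmic factors. Let $N$ bound the number of elements in a window. We assume that elements may repeat, that the window width and the range of values are sufficiently large polynomials in $N$, and that any value of suitable rank may be reported as the median. For the sum, one answer takes $\tilde\Theta(N^{2/3})$ bits, while two answers take polylogarithmic space. For the median, one answer takes $\tilde\Theta(N^{2/3})$ bits, two take $\tilde\Theta(N^{1/2})$ bits, and three take polylogarithmic space. When a constant number $d$ of windows are queried together, the same costs appear, and the drops occur exactly at $d+1$ and $2d+1$ answers. The upper bounds survive arbitrary merging of sketches. The lower bounds hold for all deterministic sketches and use Lebesgue's covering theorem.

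**Keywords** Data streams · Asynchronous streams · Sliding window · Agreement · Sum · Median · Lower bounds

## 1 Introduction

Monitoring services are often replicated. Several aggregators receive the same observations, each keeps a small sketch, and each acts on statistics of the recent past. Accuracy alone does not make them act alike, since two good estimates of a load can fall on opposite sides of an alarm threshold. One would like aggregators with the same data to give the same answer, or at least one of very few answers.

*Asynchronous streams.* We use the model of Xu, Tirthapura and Busch [21]. An element is a pair $(v,t)$ of a value in $[U]=\{1,\dots,U\}$ and an integer timestamp. It may arrive at any time from $t$ onwards, so the arrival order is arbitrary. Several elements may arrive at one time, and a pair may occur repeatedly. The multiset of received elements is the *data set*.

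At time $c$, the *age* of $(v,t)$ is $c-t$, and the *window* of width $w\le W$ consists of the received elements of age at most $w$. No interval $[t-W,t]$ contains the timestamps of more than $N$ elements. Widths are specified at query time.

*Agreement.* The sampling sketches of [21] have a strong property, which is used there to show that their union is lossless. Once the coins attached to each element are fixed, the sketch depends only on the data set [21, Lemma 23]. Aggregators that share these coins therefore agree, although with small probability they are all wrong. The deterministic sketches for this model [3,7] are never wrong, but their answers depend on the arrival order.

This paper asks how much of that dependence can be removed from a sketch that is never wrong. The difficulty comes from having both windows and asynchrony. Without windows, an exact counter gives the sum and a deterministic linear sketch gives an approximate median [13], regardless of order. Without asynchrony, data with distinct timestamps has only one order.

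### 1.1 Contributions

A *sketch of size $s$* is a deterministic algorithm that is in one of at most $2^s$ states between operations. It may read the clock, and we do not restrict its computation. A *$d$-window query* is a tuple of widths $(w_1,\dots,w_d)$. Its answer is a tuple of $d$ estimates, all of which must be accurate.

**Definition 1** A sketch is *$k$-valued* if, for every data set, current time and query, it returns at most $k$ different answers over all ways in which the data could have arrived.

Throughout, $0<\epsilon\le1/10$ is fixed, and $d$ is fixed unless stated otherwise. The notation $\tilde O$ and $\tilde\Theta$ hides factors polynomial in $\log(NWU)$. Logarithms are binary. Theorems 2–5 combine to give the following.

**Theorem 1** *Fix $d,k\ge1$. Suppose that $W\ge N$, $U\ge N^d$ and $W,U\le N^{O(1)}$. The least size of a $k$-valued sketch for $d$-window queries is:*

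| Number of answers | Sum | Median |
|---|---|---|
| $k\le d$ | $\tilde\Theta(N^{2/3})$ | $\tilde\Theta(N^{2/3})$ |
| $d+1\le k\le 2d$ | $\tilde O(1)$ | $\tilde\Theta(N^{1/2})$ |
| $k\ge 2d+1$ | $\tilde O(1)$ | $\tilde O(1)$ |

#### 1.1.1 Sum

An estimate of the sum $V$ of the values in a window is accurate if it is within $\epsilon V$ of $V$. The case $U=1$ is *basic counting*.

- There is a 1-valued sketch of size $\tilde O(N^{2/3})$, and a $(d+1)$-valued sketch of size $\tilde O(1)$.
- Every $d$-valued sketch has size $\Omega(\min\{W,N^{2/3}\})$, even for basic counting.

#### 1.1.2 Median

For a nonempty window, let $F(x)$ be the fraction of its elements with value at most $x$.

**Definition 2** An *$\epsilon$-median* is a value $x\in[U]$ with $F(x)\ge1/2-\epsilon$ and $F(x-1)\le1/2+\epsilon$. It need not occur in the window.

A median sketch must return an $\epsilon$-median of each queried window, or report correctly that the window is empty.

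- There are 1-valued, $(d+1)$-valued and $(2d+1)$-valued sketches of sizes $\tilde O(N^{2/3})$, $\tilde O(N^{1/2})$ and $\tilde O(1)$, respectively.
- If $U\ge2$, every $d$-valued sketch has size $\Omega(\min\{W,N^{2/3}\})$.
- Every $2d$-valued sketch has size $\Omega(\min\{W,N^{1/2},U^{1/(2d-1)}\})$.

#### 1.1.3 Union of sketches

All our sketches can be merged, and the bounds on the number of answers hold across all ways of splitting the data and all aggregation trees. We also consider basic counting for all widths at once, with $N\le W\le N^{O(1)}$. There, the least number of answers attainable in polylogarithmic space is $\Theta(\log N)$.

### 1.2 Related work

Datar et al. [8] studied sums over sliding windows of synchronous streams. Xu et al. [21] introduced the asynchronous model. Busch and Tirthapura [3] gave a deterministic polylogarithmic sketch for the sum in that model, and Cormode et al. [7] gave such sketches for range queries and quantiles. Asynchronous basic counting is essentially rank estimation with relative error, for which Domes and Veselý [10] give a nearly optimal randomized mergeable sketch. These works optimize space for a given accuracy. We know of no earlier study of the number of answers that a deterministic sketch gives on one data set.

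Ganguly [12] and Li et al. [18] relate order-independent automata to linear sketches. Their arguments use deletions, which our streams do not have. Feldman et al. [11] compare streaming with distributed aggregation for symmetric functions. Our question concerns the cost of making an approximation symmetric in the first place.

Pseudo-deterministic streaming [14] fixes the order and varies the coins, so it places no constraint on a deterministic sketch. List replicability [4,9] varies a random sample and asks for a short list of likely outputs. It is the closest work in technique. Dixon et al. [9] show, by rounding and a Sperner-type lemma, that estimating $d$ coin biases has optimal list size $d+1$. Chen et al. [6] give nearly tight sample bounds for that problem. Chase et al. [4] use the Poincaré–Miranda theorem for lower bounds, and exploit a linear order to learn thresholds with lists of size two.

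Our $(d+1)$-valued sum sketch is an application of this known rounding idea. The lower bounds need a new source of indistinguishability, because a sketch sees all the data and can give a single answer when it has enough memory. Counting distinct decisions, and bounding their number by topology, are familiar from set agreement [5,15].

Our algorithms use several standard tools: merging and halving by discrepancy [1,2], summaries that are finer at one end of an order [22], counters indexed by codes [13,19], and list-disjunct matrices [17]. Choosing among several rules, few of which fail at any point, is a device from dimension theory [20]. The main new ingredients are the two lower bound constructions and the median rules of Sect. 3.

## 2 Sum of positive integers

### 2.1 Intuition

Two answers are easy to obtain for one window. Compute a very accurate estimate and round it to a coarser grid. Different orders disagree only near a grid boundary.

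For one answer, we keep the $K$ newest elements together with a table of additive counters. Neither depends on the order. The list handles windows with fewer than $K$ elements. Larger windows tolerate an additive error of $\epsilon K$, which about $(N/K)^2$ counters provide. The two costs balance at $K=N^{2/3}$.

This balance is optimal. A sketch of size $s$ confuses two short inputs that first differ at some age. Exchanging one for the other adds an element at that age and alters only older data. Since either input could have arrived first, a 1-valued sketch must give the same answer before and after the exchange. After $O(s)$ exchanges, that answer is wrong.

The exchanges need a supply of older elements. Repeating a single exchange may consume about $s^2$ of them. Suitably chosen random exchanges largely cancel, and need only $O(s^{3/2})$.

### 2.2 Formal description of the algorithms

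We first dispose of expiry. For each integer $i$, keep a sketch of the elements with timestamps in the block $[iW,(i+2)W)$ while the clock lies in that block. Two blocks are live at a time. At time $c$, every window is a suffix of the data in block $\lfloor c/W\rfloor-1$. It is therefore enough to treat one block, which has $2W$ timestamps and at most $2N$ elements.

For a multiset $P$, let $n_P(\tau,x)$ count its elements with $t\ge\tau$ and $v\le x$, and put $n_P(\tau)=n_P(\tau,U)$. We omit the subscript for the data set.

Repeated bisection of the value range or the timestamp range produces *dyadic intervals*. A *box* is a product of two dyadic intervals, one of each kind. Put $L=1+\lceil\log\max\{U,2W\}\rceil$. There are fewer than $4^L$ boxes, and an element lies in at most $L^2$ of them. A prefix or suffix of either range is a disjoint union of at most $L$ dyadic intervals. Hence $n(\tau,x)$ is a sum of at most $L^2$ box counts.

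**Definition 3** A multiset $Q$ is an *$\eta$-summary* of $P$ if $|n_Q(\tau,x)-n_P(\tau,x)|\le\eta\, n_P(\tau)$ for all $\tau,x$.

**Lemma 1** *For $0<\eta\le1/2$, an $\eta$-summary of the data can be maintained deterministically in $\tilde O(1/\eta)$ bits, under insertions and unions.*

The proof uses standard methods and is given in Sect. 4. Each of our sketches uses some of the three components updated below. The list and the counters depend only on the data set.

> **Procedure** *Process*$(v,t)$
>
> **Task:** Insert an element.
> 1. *Summary.* Insert $(v,t)$ into the summary of Lemma 1.
> 2. *List.* Insert $(v,t)$ into a list and retain its $K$ newest elements, breaking ties by value.
> 3. *Counters.* For each box $B$ containing $(v,t)$ and each row $a$, increment $C[a,h_a(B)]$. The maps $h_a$ are fixed in advance.

**Definition 4** A *$(J,e,\delta)$-family* consists of maps $\rho_0,\dots,\rho_{J-1}$ on a metric space, called *rules*. Each rule is declared safe or unsafe at each point, so that:

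- at most $e$ rules are unsafe at any point;
- if $\rho_j$ is safe at $y$, then $\rho_j(y')=\rho_j(y)$ for all $y'$ within distance $\delta$ of $y$.

> **Procedure** *Select*$(y_1,\dots,y_d)$
>
> **Input:** At most $d$ points, and a $(J,e,\delta)$-family with $J=ed+1$.
> 1. Find the least $j$ such that $\rho_j$ is safe at every $y_i$.
> 2. Return $(\rho_j(y_1),\dots,\rho_j(y_d))$.

The *rounding rules* on the real line are $\rho_j(y)=\lfloor y+j/J\rfloor$. Rule $j$ is safe at $y$ if $y+j/J$ is farther than $1/(3J)$ from every integer.

For the sum, we keep a separate structure for each bit position $b$, fed with the elements whose value has bit $b$ set. If each window count is estimated with relative error $\eta$, then weighting the estimates by $2^b$ gives an estimate $\hat V$ with relative error $\eta$.

The 1-valued sketch uses the list and the counters, with the parameters of Lemma 2 and $\eta=\epsilon$, and returns $\hat V$. The $(d+1)$-valued sketch uses only summaries, with $J=d+1$ and $\eta=\epsilon/(48J)$, and answers as follows.

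> **Procedure** *SumQuery*$(w_1,\dots,w_d)$
> 1. Compute $\hat V_i$ for each window. If $\hat V_i=0$, answer $0$ for that window and omit it below.
> 2. Run *Select* with the rounding rules on the numbers $y_i=(4/\epsilon)\ln\hat V_i$, obtaining integers $r_i$.
> 3. Answer $\exp(\epsilon r_i/4)$ for window $i$.

### 2.3 Correctness proof

**Lemma 2** *For fixed $0<\eta<1$, a list with $K=\lceil N^{2/3}\rceil$ and $\tilde O(N^{2/3})$ counters determine estimates satisfying $|\hat n(\tau,x)-n(\tau,x)|\le\eta\, n(\tau)$ for all $\tau,x$.*

*Proof* Let $q$ be the least prime that is at least $4L^5N/(\eta K)$. Assign to the boxes distinct polynomials $p_B$ of degree less than $2L$ over $\mathbb F_q$, and put $h_a(B)=p_B(a)$ for $a\in\mathbb F_q$. There are $q^2=\tilde O(N^{2/3})$ counters.

Let $f_B$ be the count of box $B$, so that $\sum_Bf_B\le2NL^2$. Two boxes share a counter in fewer than $2L$ rows. Averaging over rows gives
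$$f_B\le\min_aC[a,h_a(B)]\le f_B+4L^3N/q.$$
Adding at most $L^2$ such estimates gives $n(\tau,x)$ within $\eta K$. This suffices if $K$ listed elements have $t\ge\tau$. Otherwise the list contains the entire window, and we count exactly. ∎

**Lemma 3** *Suppose that, in a collection of runs of* Select, *any two runs have corresponding inputs within distance $\delta$. Then the runs return at most $J$ different tuples.*

*Proof* At most $ed<J$ rules are unsafe at some input, so Step 1 succeeds. By safety, two runs that choose the same $j$ return the same tuple. ∎

**Lemma 4** *The rounding rules form a $(J,1,1/(3J))$-family, and $\lfloor y\rfloor\le\rho_j(y)\le\lceil y\rceil$.*

*Proof* Modulo 1, the numbers $y+j/J$ are spaced $1/J$ apart, so at most one is within $1/(3J)$ of zero. For every other $j$, moving $y$ by at most $1/(3J)$ does not change the floor. The last claim holds because $0\le j/J<1$. ∎

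**Lemma 5** SumQuery *is accurate and $(d+1)$-valued.*

*Proof* We have $\hat V_i=0$ exactly when $V_i=0$. Otherwise $|\ln\hat V_i-\ln V_i|\le2\eta$. The logarithm of the answer is then within $\epsilon/4+2\eta\le\epsilon/2$ of $\ln V_i$, which gives accuracy. In two runs on the same data, the values of $y_i$ differ by at most $16\eta/\epsilon=1/(3J)$. Apply Lemmas 3 and 4. ∎

### 2.4 Complexity

**Theorem 2** *The sum has a 1-valued sketch of size $\tilde O(N^{2/3})$ and a $(d+1)$-valued sketch of size $\tilde O(1)$.*

*Proof* Correctness follows from Lemmas 2 and 5. There are two blocks and at most $L$ bit positions, and each element or counter takes $\tilde O(1)$ bits. The sizes follow from Lemmas 1 and 2. ∎

### 2.5 Lower bound

Fix any sketch of size $s\ge1$. In the lower bounds, all elements arrive at one time $c$, and the query is made at that time. We describe elements by value and age. Let $\sigma_0$ be the state before any arrival. We write $+$ for multiset union, and identify a sequence with its multiset in such expressions.

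**Definition 5** A *track* from state $\sigma$ to state $\sigma'$ is a sequence of multisets $Y(0),\dots,Y(m)$, with $m\ge1$, that has the following property. For each $z\in[m]$ there are a multiset $Z$ and sequences $a,b$, both taking the sketch from $\sigma$ to $\sigma'$, such that
$$Y(z-1)=a+Z,\qquad Y(z)=b+Z.$$

**Lemma 6** (Lebesgue's covering theorem, see [16]) *If finitely many closed sets cover $[0,1]^D$ and none meets two opposite facets, then some point lies in at least $D+1$ of them.*

**Lemma 7** *For $i\in[D]$, let $Y_i(0),\dots,Y_i(m_i)$ be a track from $\sigma_{i-1}$ to $\sigma_i$. Let $X_0$ be a multiset, and suppose that every*
$$X(z)=X_0+Y_1(z_1)+\dots+Y_D(z_D)$$
*is a legal data set. Fix a query. Suppose that, for each $i$, no answer is returned both for a data set with $z_i=0$ and for one with $z_i=m_i$. Then some $X(z)$ has at least $D+1$ answers.*

*Proof* Divide $\prod_i[0,m_i]$ into closed unit cells. A cell selects one step of each track, with associated $a_i,b_i,Z_i$. For any corner $z$ of the cell, deliver $X(z)$ as follows. For $i=1,\dots,D$, deliver $a_i$ or $b_i$, as the corner requires. The state is now $\sigma_D$. Then deliver $X_0+\sum_iZ_i$ in an order fixed for the cell. All corners reach the same state and receive the same answer. Color the cell with that answer.

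By hypothesis, the union of the cells of one color does not meet two opposite facets. By Lemma 6, some point $p$ lies in cells of $D+1$ colors. The coordinatewise floor $\lfloor p\rfloor$ is a corner of all these cells, so $X(\lfloor p\rfloor)$ receives all these answers. ∎

The next lemma supplies exchanges whose average effect is small. For $A\subseteq\{0,1\}^\kappa$, let $A_u$ be the set of words in $A$ with prefix $u$.

**Lemma 8** *Let $\kappa=8ds$ and $|A|\ge2^{\kappa-s}$. For all but at most $6s$ positions $r$, there is $u\in\{0,1\}^{r-1}$ such that $A_{u0}$ and $A_{u1}$ are nonempty and their centroids are within Euclidean distance $\sqrt{8d}$.*

*Proof* Let $X$ be uniform on $A$, and put $p_r=\Pr[X_r=1\mid X_{<r}]$. The binary entropy of $p$ is at most $1-2(p-1/2)^2$. The chain rule for entropy therefore gives
$$\sum_r\Bigl(\tfrac14-\mathrm E[p_r(1-p_r)]\Bigr)\le s/2.$$
The terms are nonnegative, so at most $4s$ positions have $\mathrm E[p_r(1-p_r)]<1/8$.

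Let $\Delta_r$ be the distance between the two centroids for $u=X_{<r}$, or zero if one of the sets is empty. The vector martingale $\mathrm E[X\mid X_{\le r}]$ has orthogonal increments. Its $r$th increment has mean squared length $\mathrm E[p_r(1-p_r)\Delta_r^2]$. Hence
$$\sum_r\mathrm E[p_r(1-p_r)\Delta_r^2]=\mathrm E\|X-\mathrm EX\|_2^2\le\kappa/4=2ds.$$
At most $2s$ of these terms exceed $d$. At each position outside the two exceptional sets, the average of $\Delta_r^2$, weighted by $p_r(1-p_r)$, is at most $8d$. Some prefix of positive weight meets this bound. ∎

**Theorem 3** *There is an absolute constant $C_0$ such that, for every $d\ge1$, a $d$-valued sketch for $d$-window basic counting has size at least $C_0^{-d}\min\{W,N^{2/3}\}$. The same holds for the sum, and for the median when $U\ge2$.*

*Proof* Suppose that $s$ is smaller, and put $\kappa=8ds$. For large $C_0$ we have $d\kappa\le\min\{W,N\}$.

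*Layers.* In layer $i\in[d]$, a nonnegative integer vector $x$ of length $\kappa$ represents $x_r$ elements of value 1 and age $(r-1)d+i$, for each $r$. Binary words are delivered in order of position.

Given $\sigma_{i-1}$, let $\sigma_i$ be the state reached from it by the most binary words of layer $i$, and let $A^i$ be the set of those words. Then $|A^i|\ge2^{\kappa-s}$. Since $6ds<\kappa$, some position $g$ satisfies Lemma 8 in every layer.

*Tracks.* Put $m_i=25^id\kappa$. Fix a layer $i$, write $m=m_i$, and let $u$ be the prefix given by Lemma 8 at position $g$. Draw independent uniform pairs $(a_l,b_l)\in A^i_{u0}\times A^i_{u1}$ for $l\in[m]$, and put
$$S_z=\sum_{l\le z}(b_l-a_l).$$
The coordinates of $S_z$ before $g$ vanish, and coordinate $g$ equals $z$.

The mean step $\mu$ satisfies $\|\mu\|_1\le\sqrt\kappa\,\|\mu\|_2\le\sqrt{8d\kappa}$. Each coordinate of a step has variance at most $1/2$. Doob's $L^2$ inequality, applied to $S_{z,r}-z\mu_r$, gives
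$$\mathrm E\sum_r\max_{0\le z\le m}|S_{z,r}|\le m\sqrt{8d\kappa}+\kappa\sqrt{2m}=2^{O(d)}s^{3/2}.\tag{1}$$
Fix an outcome for which the sum is at most this bound.

Let $Y_i(0)$ equal $u$ before position $g$, zero at $g$, and $1+\max_z|S_{z,r}|$ at each $r>g$. Put $Y_i(z)=Y_i(0)+S_z$. Then
$$Y_i(z-1)-a_z=Y_i(z)-b_z.$$
This vector is zero before $g$, equals $z-1$ at $g$, and is nonnegative afterwards. So $Y_i$ is a track from $\sigma_{i-1}$ to $\sigma_i$.

*The query.* Put $w_i=(g-1)d+i$. For the sum, let $X_0$ be empty. For the median, let $X_0$ contain $m_i/5$ elements of value 2 and age $w_i$, for each $i$. By (1), every $X(z)$ has at most $2^{O(d)}s^{3/2}$ elements. This is at most $N$ when $C_0$ is large.

Window $i$ contains $z_i$ elements of value 1 and age $w_i$. The number of its elements of smaller age is at most
$$d\kappa+\tfrac65\sum_{i'<i}m_{i'}\le m_i/20.$$
In the sum instance, its sum is thus at most $m_i/20$ when $z_i=0$, and at least $m_i$ when $z_i=m_i$. In the median instance, at least $4/5$ of the window has value 2 when $z_i=0$, and at least $4/5$ has value 1 when $z_i=m_i$. In either instance, no answer is accurate on both facets. Lemma 7 gives a data set with $d+1$ answers, a contradiction. ∎

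## 3 Computing the median

A median is a single number, so one might expect it to behave like a sum. However, a tiny change in the distribution can move it across the whole range of values. The two new algorithms handle this in different ways.

1. With three answers allowed, we search a binary tree with a tolerance that grows with depth. The search can be close to changing its decision only once on each side of the median.
2. With two answers allowed, we first compute a set of $\tilde O(\sqrt N)$ candidates that does not depend on the order. We then estimate a position in this set and round it. The set is small enough for the required precision to be affordable.

### 3.1 Formal description of the algorithms

The 1-valued sketch uses Lemma 2 with $\eta=\epsilon/2$. It reports an empty window if $\hat n(\tau,U)=0$. Otherwise it returns the least $x\in[U]$ with $\hat n(\tau,x)\ge\hat n(\tau,U)/2$.

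The other two sketches keep an $\eta$-summary $Q$. They recognize empty windows by $n_Q(\tau)=0$ and omit them from *Select*. For a nonempty window, $G(x)=n_Q(\tau,x)/n_Q(\tau)$ is a distribution function, and
$$\|G-F\|_\infty\le\frac{2\eta}{1-\eta}\le4\eta.\tag{2}$$
Thus the functions $G$ of two runs on the same data are within $8\eta$ of each other.

*The $(2d+1)$-valued sketch.* Put $J=2d+1$, $\gamma=\epsilon/(2LJ)$ and $\eta=\gamma/24$. Fix a balanced binary search tree on $[U]$, with depths in $\{0,\dots,L-1\}$. For $0\le j<J$, define
$$\theta(h,j)=\gamma(hJ+j+1),\qquad\alpha(x)=\tfrac12-G(x),\qquad\beta(x)=G(x-1)-\tfrac12.$$
At most one of $\alpha(x)$ and $\beta(x)$ is positive.

> **Procedure** *Search*$_j(G)$
>
> **Output:** A value in $[U]$. Start at the root, and repeat the following at the current node $x$, of depth $h$.
> 1. If $\alpha(x)>\theta(h,j)$, move to the right child.
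> 2. Otherwise, if $\beta(x)>\theta(h,j)$, move to the left child.
> 3. Otherwise return $x$.

The *reference path* $x_0,x_1,\dots$ is the path obtained when every threshold is replaced by zero. Rule *Search*$_j$ is safe at $G$ if, at each node $x_h$ of that path, both $\alpha(x_h)$ and $\beta(x_h)$ are farther than $\gamma/3$ from $\theta(h,j)$. A query is answered by running *Select* with these rules on the functions $G$ of its windows.

*The $(d+1)$-valued sketch.* Put $K=\lceil\sqrt N\rceil$ and $\lambda=\epsilon K/(4L)$. Let $H$ be the least power of two that is at least $8NL^2/\lambda$. Keep the list, and $2L$ rows of $H$ counters with the maps of Lemma 10. Also keep a summary, with $J=d+1$ and
$$\eta=\frac{\epsilon}{96J(K+2H)}.$$

Call a box *flagged* if all its $2L$ counters are at least $\lambda$. Let $\varphi$ equal 0 on $(-\infty,\epsilon/2]$, equal 1 on $[3\epsilon/4,\infty)$, and be linear in between.

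> **Procedure** *CandidateQuery*$(w_1,\dots,w_d)$
> 1. Let the *candidates* $v_1<\dots<v_R$ be the values in the list, together with the endpoints of the value intervals of all flagged boxes.
> 2. For each nonempty window, compute $y=1+\sum_{l=1}^R\varphi\bigl(\tfrac12-G(v_l)\bigr)$.
> 3. Run *Select* with the rounding rules on these numbers. Return the candidates with the resulting indices.

### 3.2 Correctness proof

**Lemma 9** *The search rules form a $(J,2,\gamma/3)$-family on distribution functions with the maximum norm. If $\|G-F\|_\infty\le\epsilon/2$, every rule returns an $\epsilon$-median.*

*Proof* Along the reference path, the range $[l,r]$ of the current subtree satisfies $G(l-1)<1/2<G(r)$. This holds at the root and is preserved by each move. It implies that the required child always exists. Every rule follows an initial part of this path, and stops at a node with $\alpha,\beta\le\gamma LJ=\epsilon/2$. This proves accuracy.

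If a rule is safe, changing $G$ by at most $\gamma/3$ changes none of its comparisons.

It remains to count unsafe rules. Suppose that $\alpha(x_h)$ is within $\gamma/3$ of $\theta(h,j)$. Then $\alpha(x_h)>0$, so the reference path turns right at $x_h$, and all its later nodes are larger. For every lexicographically later pair $(h',j')$ with $x_{h'}$ on the path,
$$\alpha(x_{h'})\le\alpha(x_h)\le\theta(h,j)+\gamma/3\le\theta(h',j')-2\gamma/3.$$
So at most one pair $(h,j)$ is close to its threshold on account of $\alpha$. The same argument with left turns applies to $\beta$. At most two rules are therefore unsafe. ∎

**Lemma 10** *There are maps $h_1,\dots,h_{2L}$ from boxes to $[H]$, describable in $\tilde O(H)$ bits, for which every data set has fewer than $H$ flagged boxes.*

*Proof* Each row sums to at most $2NL^2$, so at most $H/4$ of its counters reach $\lambda$. It suffices to ensure the following: for all sets $T_1,\dots,T_{2L}\subseteq[H]$ of size at most $H/4$, fewer than $H$ boxes satisfy $h_a(B)\in T_a$ for every $a$.

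Choose the maps independently from a uniform $H$-wise independent family. Fixed sets $T_a$ and a fixed collection of $H$ boxes satisfy all the conditions with probability at most $4^{-2LH}$. There are at most $2^{2LH}$ choices of sets and fewer than $4^{LH}$ choices of boxes. The union bound is less than 1. Truncations of polynomials of degree less than $H$, over a binary field of size $\max\{4^L,H\}$, form such a family and have the stated description length. ∎

**Lemma 11** *Every nonempty window has an $(\epsilon/4)$-median among the candidates.*

*Proof* Let the window have $n$ elements, and let $x^*$ be the least value with $F(x^*)\ge1/2$. If $n<K$, the whole window is in the list, so $x^*$ is a candidate.

Otherwise, let $I$ be the smallest dyadic value interval that contains $x^*$ and the values of at least $\epsilon n/4$ window elements. The window's timestamp range splits into at most $L$ dyadic intervals. Some box with value interval $I$ therefore has at least $\epsilon n/(4L)\ge\lambda$ elements. This box is flagged, so both endpoints of $I$ are candidates.

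If $I=\{x^*\}$, we are done. Otherwise the half of $I$ that contains $x^*$ holds less than an $\epsilon/4$ fraction of the window. Every value in that half is then an $(\epsilon/4)$-median, and one of them is an endpoint of $I$. ∎

**Lemma 12** CandidateQuery *is accurate and $(d+1)$-valued.*

*Proof* Fix a nonempty window. Let $v_{l_1}$ be an $(\epsilon/4)$-median, and let $l_0\le l_1$ be the least index with $F(v_{l_0})\ge1/2-\epsilon$. All candidates with indices in $[l_0,l_1]$ are $\epsilon$-medians.

By (2), $\|G-F\|_\infty\le\epsilon/4$. The terms in Step 2 therefore equal 1 for $l<l_0$, and 0 for $l\ge l_1$. So $l_0\le y\le l_1$, and by Lemma 4 the returned index lies in $[l_0,l_1]$.

The candidates depend only on the data set, and $R\le K+2H$ by Lemma 10. Since $\varphi$ has slope at most $4/\epsilon$, the values of $y$ in two runs differ by at most $32R\eta/\epsilon\le1/(3J)$. Apply Lemmas 3 and 4. ∎

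### 3.3 Complexity

**Theorem 4** *The median has a 1-valued sketch of size $\tilde O(N^{2/3})$, a $(d+1)$-valued sketch of size $\tilde O(N^{1/2})$, and a $(2d+1)$-valued sketch of size $\tilde O(1)$.*

*Proof* The first sketch depends only on the data set. By Lemma 2 it has the stated size, and its answer satisfies $F(x)\ge1/2-3\eta/2$ and $F(x-1)\le1/2+3\eta/2$, where $\eta=\epsilon/2$.

The second sketch is correct by Lemma 12. Its parameters $K$, $H$ and $1/\eta$ are all $\tilde O(\sqrt N)$, so Lemmas 1 and 10 give its size.

For the third sketch, $8\eta=\gamma/3$. It is accurate and $(2d+1)$-valued by (2) and Lemmas 3 and 9. Its size follows from Lemma 1, since $1/\eta=48LJ/\epsilon$. ∎

### 3.4 Lower bound

Theorem 3 covers $k\le d$. To reach $k=2d$, we build two tracks for each window. The first moves mass from the smallest value to the largest. The second adds mass at two adjacent values in between. These two values are chosen so that the sketch never reports them at the start of the second track.

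**Theorem 5** *For each $d\ge1$ there is $c_d>0$ such that every $2d$-valued sketch for $d$-window medians has size at least $c_d\min\{W,N^{1/2},U^{1/(2d-1)}\}$.*

*Proof* Suppose that $s$ is smaller. Put
$$\kappa=6ds+1,\qquad m_i=13^id\kappa,\qquad M=\lfloor U/2\rfloor-1.$$
For sufficiently small $c_d$,
$$d\kappa\le W,\qquad4d\kappa m_d\le N,\qquad4d^2(m_d+1)^{2d-1}<M.\tag{3}$$

*Layers.* For each $i\in[d]$ we use two layers of words of length $\kappa$. In both, the symbol at position $r$ represents elements of age $(r-1)d+i$.

- In the first layer, symbol 0 is one element of value 1, and symbol 1 is one element of value $U$. Each symbol has weight $1/2$.
- In the second layer, symbol 0 is empty and has weight $1/2$. Symbol $b\in[M]$ is two elements, of values $2b$ and $2b+1$, and has weight $1/(2M)$.

The weight of a word is the product of the weights of its symbols. Order the $2d$ layers arbitrarily. Starting from $\sigma_0$, choose for each layer $\ell$ a state $\sigma_\ell$ such that the set $A^\ell$ of words leading from $\sigma_{\ell-1}$ to $\sigma_\ell$ has weight at least $2^{-s}$.

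A symbol $e$ is *available* after a prefix $u$ if $ue$ extends to a word of $A^\ell$. A position $r$ is *rich* if, after some prefix of length $r-1$, the available symbols have total weight above $3/4$. If $f$ positions are not rich, then $A^\ell$ has weight at most $(3/4)^f$, so $f\le3s$.

Since $6ds<\kappa$, some position $g$ is rich in all layers. Fix a witnessing prefix in each layer. In a first layer, both symbols are available after it. In the second layer for $i$, symbol 0 is available, and so is a set $E_i\subseteq[M]$ of more than $M/2$ symbols.

*Tracks.* Consider a layer $\ell$ belonging to $i$, with its prefix $u$. For each available symbol $e$, fix a word of $A^\ell$ beginning with $ue$. Let $T_e$ be the multiset represented by its positions $g,\dots,\kappa$. Put
$$Y^e(z)=u+(m_i-z)T_0+zT_e,\qquad0\le z\le m_i.$$
This is a track from $\sigma_{\ell-1}$ to $\sigma_\ell$. Step $z$ exchanges the word $u+T_0$ for the word $u+T_e$, with common remainder $(m_i-z)T_0+(z-1)T_e$. Note that $Y^e(0)$ does not depend on $e$.

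Use $e=1$ in the first layer for $i$, with coordinate $z_i$. Use a symbol $b_i\in E_i$, to be chosen below, in the second layer, with coordinate $z_i'$. Take $X_0$ empty. Each multiset on a track has at most $2\kappa m_d$ elements, so by (3) all the resulting data sets are legal.

*Three of the four facets.* Query the widths $w_i=(g-1)d+i$. At age $w_i$ there are $m_i-z_i$ copies of value 1, $z_i$ copies of $U$, and $z_i'$ copies of each of $2b_i$ and $2b_i+1$. The number of elements of smaller age is at most
$$3d\kappa+3\sum_{i'<i}m_{i'}<m_i/4.$$

If $z_i=0$, the fraction of window $i$ with value at most $2b_i$ is at least
$$\frac{m_i+z_i'}{5m_i/4+2z_i'}\ge\frac8{13}>\frac12+\epsilon.$$
The $i$th estimate is then at most $2b_i$. Symmetrically, if $z_i=m_i$, it is at least $2b_i+1$. These two facets therefore share no answer.

If $z_i'=m_i$, at least $8/13$ of the window has a value in $\{2b_i,2b_i+1\}$. The $i$th estimate must then lie in this pair.

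*The fourth facet.* Choose the $b_i\in E_i$ independently and uniformly. Fix $i$ and condition on the other choices. The facet $z_i'=0$ contains at most $(m_d+1)^{2d-1}$ data sets, and neither they nor the query depend on $b_i$. Each of these data sets has at most $2d$ answers. The $i$th estimate of an answer belongs to $\{2b,2b+1\}$ for at most one $b$.

Hence the probability that some answer on this facet has its $i$th estimate in $\{2b_i,2b_i+1\}$ is at most $4d(m_d+1)^{2d-1}/M$. By (3) and a union bound, some choice of $b_1,\dots,b_d$ avoids this event for every $i$.

For that choice, all $2d$ pairs of opposite facets have disjoint sets of answers. Lemma 7 gives a data set with $2d+1$ answers, a contradiction. ∎

If $W\ge N$ and $U\ge N^d$, the minima in Theorems 3 and 5 are $N^{2/3}$ and $N^{1/2}$. This completes the proof of Theorem 1.

## 4 Union of sketches

Suppose now that the data is divided among aggregators, whose sketches are merged along a tree. As in [21], all use the same parameters, and $N$ refers to the combined data. We first supply the summary used above.

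*Proof of Lemma 1* The Beck–Fiala theorem [2] states that, if each point lies in at most $\Delta$ sets of a finite set system, then the points can be colored $\pm1$ so that every set has total color less than $2\Delta$ in absolute value.

Apply this to the boxes and an even number of elements. The whole range is a box, so recoloring fewer than $L^2$ elements makes the two color classes equal in size. Every box then has discrepancy less than $4L^2$. To *halve* equally weighted elements, keep one class and double its weights. The weight of any box changes by less than $4L^2$ times the old weight of an element.

Let $\Lambda$ be a power of two. To *reduce* a multiset $P$, sort it from newest to oldest. Cut off groups of sizes $1,1,2,4,\dots$ for as long as possible, and split the remainder according to its binary expansion. There are $O(\log 2N)$ groups. Each has a power of two as its size, and each except the first is no larger than the groups before it taken together. Halve every group of size $m>\Lambda$ until $\Lambda$ weighted elements remain, and treat the weights as multiplicities.

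Such a group changes a box count by at most $4L^2m/\Lambda$, and hence changes $n_P(\tau,x)$ by at most $4L^4m/\Lambda$. It causes no change if it has no element with $t\ge\tau$. The halved groups that do have such an element have total size at most $2n_P(\tau)$. The result is therefore a $\xi$-summary of $P$, where $\xi=8L^4/\Lambda$. It has the same total size as $P$, and $O(\Lambda\log2N)$ distinct elements.

The structure stores at most one multiset of total size $2^i$ for each $i\le\log2N$. An insertion adds a singleton, and a union pools two collections. Whenever two multisets have the same size, replace them by the reduction of their union.

By induction, a multiset of size $2^i$ is a $((1+\xi)^i-1)$-summary of the data it represents. Take the least $\Lambda$ with $\xi\le\eta/(2\log2N)$. The union of the stored multisets is then an $\eta$-summary, since $e^{\eta/2}-1\le\eta$. The space is $\tilde O(\Lambda)=\tilde O(1/\eta)$. ∎

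> **Procedure** *Union*
>
> **Task:** Merge the corresponding components of two sketches.
> 1. Merge the summaries as above.
> 2. Keep the $K$ newest elements of the two lists, breaking ties by value.
> 3. Add the counters entry by entry.

**Theorem 6** *The sketches of Theorems 2 and 4 keep their size and accuracy under* Union. *Their bounds on the number of answers hold jointly over all partitions of the data, all arrival orders and all aggregation trees.*

*Proof* The merged list and counters are exactly those of the combined data set. The merged summary is an $\eta$-summary of it. The correctness proofs used no other property of these components. ∎

Finally, we consider an aggregator that publishes its estimates for every width. The second part of the next theorem also measures how far a small deterministic sketch must be from the identity in [21, Lemma 23].

**Theorem 7** *Consider basic counting, with a query that asks for all widths $0,\dots,W$ at once.*

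1. *There is an $O(\log N)$-valued sketch of size $\tilde O(1)$.*
2. *Fix $a>0$ and let $W\ge N$. For every sketch of size at most $N^{2/3-a}$, some data set has $\Omega(\log N)$ answers, and hence that many possible final states.*

*Proof* For Part 1, write $n(w)$ for the count in the window of width $w$. Put $\epsilon'=\epsilon/4$. Take the levels $\ell_r=\frac12(1+\epsilon')^r$, from $r=0$ up to the first level exceeding $N$. Their number is $D=O(\log N)$. Define distribution functions on $\{0,\dots,W+1\}$ by
$$F_r(w)=\min\{1,n(w)/(2\ell_r)\}\quad(w\le W),\qquad F_r(W+1)=1.$$
An $\eta$-summary gives a distribution function within $\eta$ of each $F_r$.

Run *Select* on these $D$ functions, using the search rules on this domain with error $\epsilon'$ and $J=2D+1$. By Lemmas 3 and 9, it returns $\epsilon'$-medians $x_r$ of the $F_r$, and the tuple $(x_r)$ takes at most $2D+1$ values. The required $1/\eta$ is $O(LD)=\tilde O(1)$.

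Estimate $n(w)$ by the largest $\ell_r$ with $x_r\le w$, or by zero if there is none. If $x_r\le w$, then $n(w)\ge(1-2\epsilon')\ell_r$. If $n(w)>(1+2\epsilon')\ell_r$, then $x_r\le w$. The estimate therefore lies between $n(w)/((1+2\epsilon')(1+\epsilon'))$ and $n(w)/(1-2\epsilon')$, and is accurate.

For Part 2, let $d=\Omega(\log N)$ be the largest integer with $C_0^d<N^a$. By Theorem 3, the estimates for some $d$ widths already take more than $d$ joint values on one data set. ∎

## 5 Conclusions

For fixed error and sufficiently large polynomial ranges, we determined the space that deterministic aggregators need in order to limit their disagreement on window sums and medians, up to polylogarithmic factors. Full agreement costs $\tilde\Theta(N^{2/3})$ bits for both aggregates. For one window, polylogarithmic space becomes possible at two answers for the sum and at three for the median.

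Several questions remain. We have not determined the dependence on $\epsilon$, and we have not optimized processing time. The lower bounds use repeated elements, so the exponents may differ when timestamps are distinct. It is also open whether randomization reduces the space if the list of permitted answers must be independent of the coins.
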